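# A Short Proof of the MD-Calculus for Tractable Circuit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MD-calculus of Wang and Kwiatkowska (2023) describes how marginal determinism passes through marginalization, instantiation, products and powers of structured probabilistic circuits. In this paper, we give a short, self-contained proof of the full calculus. On a fixed vtree, a single argument covers all four operations. A product over different vtrees reduces to this case by padding each factor with constants. The two original product rules then become instances of one weaker condition, and the case analysis over a recursive product algorithm disappears. We also give short proofs of the hardness of backdoor adjustment and, after a necessary correction, of the optimality of regular md-vtrees.

## 1 INTRODUCTION

Probabilistic circuits (PCs) answer inference queries exactly and efficiently when their scopes and supports are suitably constrained (Choi et al., 2020). Many queries are chains of elementary operations, so one needs to know which constraints survive each step (Vergari et al., 2021). Wang and Kwiatkowska (2023), henceforth WK, answered this question for marginal determinism. Their main result, the *MD-calculus* (WK, Theorem 3), underlies their polynomial-time algorithms for causal inference.

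WK treat each operation separately, and most of their work concerns products. Their product algorithm is a recursion with four branches, each with its own weights, label and justification. They then establish an invariant of the recursion and check two input conditions against the branches.

In this paper, we replace that development with two observations. First, on a fixed vtree, an output node can be positive only where the input nodes it came from are positive. This proves the rules for all four operations at once (Proposition 1). Next, a circuit can be moved to a larger vtree using only sum nodes with one child, and such nodes cannot violate determinism. All that remains is to see which scopes have grown (Proposition 2).

The resulting proof uses no lemma of WK and no other cited result. Finally, Section 4 gives short arguments for two further theorems of WK.

### 1.1 Related Work

**Circuit Operations.** The constructions we use are known. Multiplying circuits on one vtree by pairing their nodes goes back to Pipatsrisawat and Darwiche (2008). Shen et al. (2016) multiply circuits whose vtrees are projections of a common vtree. Nodewise marginals and powers appear in Vergari et al. (2021), and padding is a relative of smoothing (Darwiche, 2001; Shih et al., 2019). The output labels are those of WK. Our contribution is the shorter analysis and the weaker product condition that it yields.

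**Support Properties under Composition.** The closest later work is by Wang et al. (2024, Theorem 5). They show, over arbitrary semirings, that marginal determinism for a fixed set survives aggregation, products and elementwise maps under suitable conditions. Their theorem does not state the instantiation rule or produce md-vtrees. To our knowledge, the argument of WK is the only previous proof of the full calculus.

## 2 PRELIMINARIES

**Notation.** Variables are discrete. Bold capitals denote sets of variables, and $\mathbf x_{\mathbf A}$ is the restriction of an instantiation $\mathbf x$ to $\mathbf A$. Two sets *meet* if they intersect. Powers are restricted to the support, so $0^\alpha=0$ for every real $\alpha$.

**Definition 1 (Vtree and PC).** A *vtree* $t$ over $\mathbf V$ is a rooted full binary tree whose leaves carry disjoint, possibly empty, sets of variables with union $\mathbf V$. The *scope* $\phi_t(m)$ is the set of variables at or below node $m$.

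A *PC on $t$* has a layer of sum nodes at each $m$, all with scope $\phi_t(m)$. A sum node $T$ computes $p_T=\sum_N\theta_Np_N$ over one or more children $N$, with weights $\theta_N\ge0$.

- If $m$ is a leaf, the children are nonnegative *leaf functions* of $\phi_t(m)$.
- Otherwise, each child is a product $L\times R$ of two sum nodes, one from each child of $m$.

One sum node at the root is the output. The size $|C|$ of a PC is its number of edges.

As usual, operations on leaf functions and weights count as primitive steps.

**Definition 2 (Marginal Determinism).** A sum node is *$\mathbf A$-deterministic* if, for all its children $N,N'$ and all instantiations $\mathbf x,\mathbf x'$ of $\mathbf V$,

$$p_N(\mathbf x)>0,\quad p_{N'}(\mathbf x')>0,\quad \mathbf x_{\mathbf A}=\mathbf x'_{\mathbf A}\quad\Longrightarrow\quad N=N'.\tag{1}$$

A PC is *$\mathbf Q$-deterministic* if every sum node whose scope meets $\mathbf Q$ is $\mathbf Q$-deterministic. It is *deterministic* if it is $\mathbf V$-deterministic.

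Condition (1) says that the children's supports have disjoint projections onto $\mathbf A$. It persists when $\mathbf A$ grows, and a sum node with one child satisfies it for $\mathbf A=\emptyset$.

**Definition 3 (md-vtree).** An *md-vtree* $(t,\psi)$ labels each node $m$ with a set $\psi(m)\subseteq\phi_t(m)$ or with a symbol $U$, regarded as a strict superset of every set of variables.

- A PC on $t$ *respects* $(t,\psi)$ if its sum nodes at $m$ are $\psi(m)$-deterministic whenever $\psi(m)\ne U$.
- The md-vtree *implies* $\mathbf Q$ if $\psi(m)\subseteq\mathbf Q$ whenever $\phi_t(m)$ meets $\mathbf Q$.

**Definition 4 (Compatibility).** Let $t_1,t_2$ be vtrees over $\mathbf V_1,\mathbf V_2$. The variables in $\mathbf K=\mathbf V_1\cap\mathbf V_2$ are *shared*, and the others are *private*. To *project* $t_i$ onto $\mathbf K$, erase its private variables, delete the nodes with empty scope, and suppress the nodes left with one child. The vtrees are *compatible* if their projections coincide, up to the order of children. In particular, they are compatible if $\mathbf K=\emptyset$.

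This is the setting in which WK prove their theorem. Appendix B matches these definitions with the variants in their paper.

## 3 COMPOSITIONAL INFERENCE ON A COMMON VTREE

In this section, we state the two propositions and the calculus that follows from them. The proofs are in Appendix A.

### 3.1 Operations on a Fixed Vtree

We consider four operations. $\mathtt{MARG}(C;\mathbf W)$ sums out $\mathbf W$, and $\mathtt{INST}(C;\mathbf w)$ fixes $\mathbf W=\mathbf w$. $\mathtt{PROD}(C_1,C_2)$ multiplies two circuits, and $\mathtt{POW}(C;\alpha)$ raises a deterministic circuit to the power $\alpha$.

Write $\mathbf S$ for the variables that an operation sums out and $\mathbf F$ for those that it fixes. Thus $\mathbf S=\mathbf W$ for $\mathtt{MARG}$, $\mathbf F=\mathbf W$ for $\mathtt{INST}$, and otherwise these sets are empty.

**Proposition 1 (Fixed Vtree).** *Apply one of the four operations to inputs $C_i$ respecting md-vtrees $(t,\psi_i)$ with the same $t$. Let $t'$ be $t$ with the variables $\mathbf S\cup\mathbf F$ erased, and put $\mathbf A_m=\bigcup_i\psi_i(m)$.*

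1. *The result is computed by a PC respecting $(t',\psi')$, where*

$$\psi'(m)=\begin{cases}\mathbf A_m\setminus\mathbf F&\text{if }\mathbf A_m\ne U\text{ and }\mathbf A_m\cap\mathbf S=\emptyset,\\ U&\text{otherwise.}\end{cases}\tag{2}$$

2. *Let $\mathbf Q\subseteq\mathbf V\setminus(\mathbf S\cup\mathbf F)$ and $\mathbf F'\subseteq\mathbf F$. If every $(t,\psi_i)$ implies $\mathbf Q\cup\mathbf F'$, then $(t',\psi')$ implies $\mathbf Q$.*

### 3.2 Padding

To *graft* a vtree $u$ above a node $n$, put a new node in the place of $n$, with $n$ and the root of $u$ as its children.

Let $t_1,t_2$ be compatible, with $\mathbf K\ne\emptyset$ and common projection $s$. Undoing the projection recovers $t_i$ from $s$ by *attaching* its private variables at nodes of $s$. Some are added to leaves of $s$, and the rest lie in subtrees grafted above nodes of $s$.

The *merge* $t$ is $s$ with the attachments of both vtrees. At each node of $s$, we keep the order of each vtree's grafts and place those of $t_1$ above those of $t_2$. If $\mathbf K=\emptyset$, the merge simply joins $t_1$ and $t_2$ under a new root. In either case, $t$ arises from each $t_i$ by grafting subtrees and adding variables to leaves, so the nodes of $t_i$ are also nodes of $t$.

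**Definition 5 (Anchored Set).** A set $\mathbf Q\subseteq\mathbf V_1\cup\mathbf V_2$ is *anchored* if each private variable in $\mathbf Q$ is attached at a node $a$ of $s$ such that $\phi_s(a)$ meets $\mathbf Q$. If $\mathbf K=\emptyset$, every set is anchored.

**Proposition 2 (Padding).** *Let $C_i$ respect $(t_i,\psi_i)$. Extend $\psi_i$ to a labelling $\psi_i^+$ of the merge $t$ by giving each new node the label $\emptyset$.*

1. *Some PC $C_i^+$ respecting $(t,\psi_i^+)$ computes the same function as $C_i$.*
2. *If $\mathbf Q$ is anchored and $(t_i,\psi_i)$ implies $\mathbf Q\cap\mathbf V_i$, then $(t,\psi_i^+)$ implies $\mathbf Q$.*

Intuitively, padding can do harm only when an old node gains its first variable of $\mathbf Q$, and anchoring rules this out.

### 3.3 The MD-calculus

**Table 1: The rules of WK.** Each set lies within the variables of the circuit it describes.

| Operation | Requirement | Input condition | Output condition |
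|---|---|---|---|
| $\mathtt{MARG}(C;\mathbf W)$ | none | $\mathbf Q$-det | $\mathbf Q$-det |
| $\mathtt{INST}(C;\mathbf w)$ | none | $(\mathbf Q\cup\mathbf W')$-det for some $\mathbf W'\subseteq\mathbf W$ | $\mathbf Q$-det |
| $\mathtt{PROD}(C_1,C_2)$ | compatible vtrees | $C_i$ is $\mathbf Q_i$-det, where (a) $\mathbf Q_1=\mathbf Q_2=\mathbf Q\subseteq\mathbf K$, or (b) $\mathbf Q_1,\mathbf Q_2\supseteq\mathbf K$ and $\mathbf Q=\mathbf Q_1\cup\mathbf Q_2$ | $\mathbf Q$-det |
| $\mathtt{POW}(C;\alpha)$ | deterministic | $\mathbf Q$-det | $\mathbf Q$-det |

WK also list maximization and logarithms. Those two rows assert no output condition, so they leave nothing to prove.

**Theorem 1 (MD-calculus).** *Each operation in Table 1 can be carried out in time $O(|C|)$, or $O(|C_1||C_2|)$ for products. Its output respects an md-vtree that depends only on the operation and the input md-vtrees. For every $\mathbf Q$, if the input md-vtrees imply the input condition, then this md-vtree implies $\mathbf Q$.*

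*The rules also hold when read as statements about circuits rather than md-vtrees. In the product rule, it suffices that $\mathbf Q$ is anchored and $\mathbf Q_i=\mathbf Q\cap\mathbf V_i$.*

**Example.** Take $t_1=((A,X),B)$ and $t_2=(A,(B,Y))$. Then $s=(A,B)$, with $X$ attached at $A$ and $Y$ attached at $B$, and $t=((A,X),(B,Y))$. The set $\{A,X\}$ is anchored but falls under neither (a) nor (b). So the last sentence of the theorem strictly extends the original rule.

## 4 TWO FURTHER RESULTS

The results in this section are independent of Theorem 1 and are proved in Appendix C.

### 4.1 Regular md-vtrees

WK call an md-vtree *regular* if each internal label is the union of the labels of one or both children. Their Theorem 2 says that any md-vtree can be relabelled to be regular, keeping the same implied sets and losing no circuits. Empty labels can make this fail, but allowing the union of no children repairs it.

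**Theorem 2 (Optimal md-vtrees).** *Every md-vtree $(t,\psi)$ has a relabelling $(t,\psi')$ such that:*

- *the two md-vtrees imply the same sets;*
- *every PC respecting $(t,\psi)$ respects $(t,\psi')$;*
- *each internal label of $\psi'$ is the union of the labels of zero, one or both children.*

*If $\psi$ has no empty internal label, then $\psi'$ is regular. Without this hypothesis, a regular relabelling need not exist.*

### 4.2 Hardness of Backdoor Adjustment

WK derive their Theorem 4 from the hardness of computing expectations of logistic regression (Van den Broeck et al., 2022). We keep their device of placing constant mass on the other treatment value. By allowing several outcome bits, we can reduce directly from #SAT.

**Theorem 3 (Hardness of the Backdoor Query).** *Computing $\sum_{\mathbf z}p(\mathbf z)\,p(\mathbf y\mid\mathbf x,\mathbf z)$ is #P-hard, even when $p$ is strictly positive and is given by a deterministic PC on a vtree, with binary variables and rational parameters.*

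## 5 CONCLUSION

We have derived the MD-calculus from one argument about supports and one about scopes. Separating the two removes the analysis of a recursive product and shows that its two rules have a common cause. It would be interesting to find natural queries that are tractable under the anchored rule but not under rules (a) and (b).

## A Proof of the MD-Calculus

### A.1 Proof of Proposition 1 (Fixed Vtree)

**Construction.** A node of the output is a tuple $N=(N_i)$ of nodes of the same kind and layer, one from each input. For a unary operation, the graph is therefore unchanged.

- At a tuple of leaf functions, apply the operation to those functions, summing or fixing only the variables in their scope.
- A tuple of products $(L_i\times R_i)$ is the product $(L_i)\times(R_i)$.
- A tuple of sums is the sum over all tuples $(N_i)$ of their children. The weight is $\prod_i\theta_{N_i}$, raised to the power $\alpha$ for $\mathtt{POW}$.

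By induction from the leaves, $p_N$ is the result of applying the operation to the $p_{N_i}$. At a product, each operation acts factor by factor. For $\mathtt{MARG}$, this uses the disjointness of the factors' scopes. At a sum, $\mathtt{MARG}$ and $\mathtt{INST}$ are linear and $\mathtt{PROD}$ is bilinear, while $\mathtt{POW}$ acts term by term because at most one child is nonzero.

There is one exception for $\mathtt{POW}$, since determinism says nothing about a sum of empty scope. Such a sum is a constant $c$. Its copy is a constant that is positive exactly when $c$ is, so we rescale the copy's weights to make it equal $c^\alpha$.

In all four operations, it follows that:

> $(\ast)$ If $p_N(\mathbf u)>0$, then $\mathbf u$ extends to an instantiation of $\mathbf V$, with the prescribed values on $\mathbf F$, at which every $p_{N_i}$ is positive.

**Part 1.** Let $\psi'(m)\ne U$. Suppose that children $N,N'$ of an output sum at $m$ are positive at instantiations that agree on $\mathbf A_m\setminus\mathbf F$. The extensions given by $(\ast)$ also agree on $\mathbf F$, hence on $\mathbf A_m$, and hence on every $\psi_i(m)$. By (1), $N_i=N_i'$ for every $i$. So $N=N'$.

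**Part 2.** If the scope of $m$ meets $\mathbf Q$, then $\mathbf A_m\subseteq\mathbf Q\cup\mathbf F'$ by hypothesis. The first case of (2) applies, and $\psi'(m)=\mathbf A_m\setminus\mathbf F\subseteq\mathbf Q$. ∎

### A.2 Proof of Proposition 2 (Padding)

**Part 1.** Follow the steps that turn $t_i$ into $t$. When variables are added to a leaf, let its leaf functions ignore them. When $u$ is grafted above $n$, build the constant function $1_u$ on $u$, using a single one-child sum in each layer. For each sum node $T$ at $n$, put a one-child sum $T^+=1\cdot(T\times1_u)$ at the new node. Let the former parents of $T$ use $T^+$ instead, and make $T^+$ the output if $T$ was.

No old node changes its function, so the old labels remain valid. Each new sum has one child, so the label $\emptyset$ is valid for it.

**Part 2.** Let $\phi_t(m)$ contain a variable $X\in\mathbf Q$. If $m$ is new, its label is $\emptyset\subseteq\mathbf Q$. If $m$ belongs to $t_i$, it suffices to show that its old scope $\phi_{t_i}(m)$ meets $\mathbf Q$, because the hypothesis then gives $\psi_i(m)\subseteq\mathbf Q$.

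This is clear if $X\in\phi_{t_i}(m)$. Otherwise, $m$ gained $X$ in the merge. Then $\mathbf K\neq\emptyset$, and $X$ is a private variable of the other vtree, attached at a node $a$ of $s$ that equals $m$ or lies below it. Now $\phi_s(a)\subseteq\phi_{t_i}(m)$, and $\phi_s(a)$ meets $\mathbf Q$ because $\mathbf Q$ is anchored. ∎

### A.3 Proof of Theorem 1 (MD-calculus)

**The rules.** Proposition 1 gives the rules for $\mathtt{MARG}$, $\mathtt{INST}$ and $\mathtt{POW}$.

For $\mathtt{PROD}$, pad both inputs and multiply them on the merge. If $\mathbf Q$ is anchored and each $(t_i,\psi_i)$ implies $\mathbf Q\cap\mathbf V_i$, then both padded md-vtrees imply $\mathbf Q$ by Proposition 2. So does the output, by Proposition 1.

This covers (a) and (b). In both, $\mathbf Q_i=\mathbf Q\cap\mathbf V_i$. In (a), $\mathbf Q$ is anchored because it has no private variable. In (b), it is anchored because it contains every scope of $s$, and these scopes are nonempty.

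**The circuit reading.** A $\mathbf Q$-deterministic PC respects the labelling that gives $m$ the set $\phi_t(m)\cap\mathbf Q$ if this is nonempty, and $U$ otherwise. This labelling implies $\mathbf Q$. Conversely, a PC respecting an md-vtree that implies $\mathbf Q$ is $\mathbf Q$-deterministic, since (1) persists when $\mathbf A$ grows. Our constructions never consult the labels, so the circuit reading follows.

**Running time.** The unary operations take one pass. For the product, the cost at a node of $t$ is proportional to the product of the two layer sizes. Every layer of $C_i^+$ has size $O(|C_i|)$, and its old layers keep their sizes. So the nodes of $t_1$ cost $O(|C_1||C_2|)$ in total, as do the nodes of $t_2$. The only other node is the new root when $\mathbf K=\emptyset$, which obeys the same bound. ∎

## B Matching the Conventions of WK

**Layered form.** WK's algorithms take circuits in the form of Definition 1, with leaf functions at the leaves of the vtree. Their main text also allows smooth, decomposable circuits with nested sums and freely bracketed products, provided that every sum with several children has the scope of a vtree node. These can be put in layered form in polynomial time.

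The zero circuit is trivial. Otherwise, delete zero-weight edges and identically zero nodes, and put a one-child sum above the output. Working upwards, unfold each child of a sum into a positive constant times a product of leaf functions and sums with several children.

- If this product is a single sum, replace it by that sum's children, combining weights and repeated children. Condition (1) survives because it holds at both levels.
- Otherwise, the scopes of the factors are vtree scopes that partition the parent's scope. Rebracket the product along the vtree, inserting one-child sums.

**Compatibility.** Definition 4 is the description in WK's main text. Their appendix uses a recursion with four clauses, each of which gives equal projections by induction:

- Disjoint scopes give empty projections.
- Two leaves give the same leaf.
- Passing to a child that holds all shared variables leaves the projection unchanged.
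- Matching compatible children have equal projections, which determine those of their parents.

## C Proofs for Section 4

### C.1 Proof of Theorem 2 (Optimal md-vtrees)

We apply the labelling of WK's Algorithm 1 to the family of all implied sets. Let $\mathcal S_m$ consist of the sets implied by $(t,\psi)$ that meet $\phi_t(m)$. Put

$$\psi'(m)=\phi_t(m)\cap\bigcap_{\mathbf Q\in\mathcal S_m}\mathbf Q,$$

or $\psi'(m)=U$ if $\mathcal S_m$ is empty. Then $\psi(m)\subseteq\psi'(m)$, so no circuit is lost and no new set is implied. By construction, every previously implied set is still implied.

Let $m$ be internal. If $\mathcal S_m$ is empty, then $m$ and both its children have label $U$. Otherwise, let $c$ be a child whose scope meets $\psi'(m)$. Every member of $\mathcal S_m$ contains $\psi'(m)$ and so meets $\phi_t(c)$. Hence $\mathcal S_c=\mathcal S_m$, which gives $\psi'(c)=\psi'(m)\cap\phi_t(c)$. Thus $\psi'(m)$ is the union of the labels of the children whose scopes it meets. If $\psi(m)\ne\emptyset$, there is at least one such child.

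For the last claim, take binary variables $A,B$ and the vtree $(A,B)$, with leaf labels $\{A\},\{B\}$ and root label $\emptyset$. It implies both $\{A\}$ and $\{B\}$. Any labelling that implies both has an empty root label, so a regular one also has an empty leaf label. That excludes the circuit

$$(\mathbb 1_{A=0}+\mathbb 1_{A=1})\times(\mathbb 1_{B=0}+\mathbb 1_{B=1}),$$

which respects the original labelling. ∎

### C.2 Proof of Theorem 3 (Hardness of the Backdoor Query)

Counting the satisfying assignments of a CNF formula is #P-complete (Valiant, 1979). Take a formula with $n$ variables $\mathbf Z$ and $k\geq1$ clauses. By repeating clauses, assume that $k+1$ is a power of two. Let $X$ be a bit, and let $\mathbf Y$ be a block of bits encoding $j\in\{0,\dots,k\}$.

Write $\tau_j(\mathbf z)$ for the number of true literals in clause $j$, and put $M=2^{n+2}k$. Define $p(X,\mathbf Y,\mathbf Z)$ by

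$$p(0,j,\mathbf z)=\frac1{k+1},\qquad p(1,0,\mathbf z)=1,\qquad p(1,j,\mathbf z)=M^{1-2\tau_j(\mathbf z)}\quad(j\ge1).$$

For each value of $(X,\mathbf Y)$, this is a product of univariate functions of $\mathbf Z$. So $p$ is a single sum of $2(k+1)$ fully factorized terms, whose supports are separated by the indicators of $(X,\mathbf Y)$. Bracketing all terms along one vtree gives a deterministic PC of polynomial bit size.

Let $G(\mathbf z)=\sum_jp(1,j,\mathbf z)$. Then $p(\mathbf z)=G(\mathbf z)+1$, and

$$\sum_{\mathbf z}p(\mathbf z)\,p(\mathbf Y=0\mid X=1,\mathbf z)=2^n+\sum_{\mathbf z}\frac1{G(\mathbf z)}.$$

If $\mathbf z$ satisfies the formula, then $1\le G(\mathbf z)\le1+k/M$. Otherwise, $G(\mathbf z)\ge M$. In both cases, $1/G(\mathbf z)$ is within $k/M$ of the formula's truth value. The total error is at most $2^nk/M=1/4$, so rounding the query and subtracting $2^n$ gives the number of satisfying assignments.

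Normalizing $p$ only divides the query by the total mass of $p$, which is computable in polynomial time. ∎
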